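\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Sc}{\mathcal S}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\prf}[1]{\medskip\noindent\textbf{Proof of #1}.}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\begin{frontmatter}
\title{Reflection matrix estimation for partially observed reflected stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a reflected stochastic differential equation in an orthant, with Lipschitz drift, known constant nondegenerate covariance and a reflection matrix of Harrison--Reiman type. A linear image of the solution, possibly a single coordinate, is sampled $n$ times on a fixed interval. Call a face visible if its direction of reflection and the time-reversed direction both have nonzero image. Provided that no two visible faces have the same observed characteristics, we prove local asymptotic mixed normality for the reflection matrix at the rate $n^{1/4}$, in every dimension and whether or not corners are hit. The information carried by a face is its regulator times a deterministic matrix. For a visible face this matrix is nondegenerate on the observed part of the direction, even if the reflected coordinate is hidden. For any other face it is zero. When all faces are visible and have distinct covariances with the observation, we estimate the observed directions of the visited faces at the rate $n^{1/4}$. If in addition the state is fully observed, or there is only one face, we obtain estimators that are efficient on the event that every face is visited.
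\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
On a filtered probability space, let $W$ be a $d$-dimensional Brownian motion whose covariance matrix $\Sigma$ is positive definite with unit diagonal. Fix $1\le p\le d$ and put $D=[0,\infty)^p\times\R^{d-p}$. We study the reflected stochastic differential equation (SDE) in $D$
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\dd X_t=\theta f(X_t)\dd t+\dd W_t+R\,\dd L_t,\\
&X_0=x\in\operatorname{int}D.
\end{aligned}\right.
\end{equation}
For $j\le p$, the regulator $L^j$ is continuous and nondecreasing, starts from $0$, and increases only on the face $\{X^j=0\}$. The $j$th column $R_j$ of the $d\times p$ matrix $R$ is the direction of reflection on that face, normalized by $R_{jj}=1$. The data are
\begin{equation*}
Y_{i/n}=AX_{i/n},\qquad i=0,\dots,n,
\end{equation*}
where $A$ is a $k\times d$ matrix of rank $k$. We regard $A$, $\Sigma$ and $x$ as known. The parameter of interest is $R$, and the regulators are not observed.

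Equation (\ref{model}) with constant drift is the heavy traffic limit of an open queueing network \cite{HR,Reiman}. There $L^j$ is the idleness of station $j$, and $R$ encodes the routing of customers. The matrix $A$ describes the part of the network that is monitored.

Statistical work on reflected SDEs has concentrated on the coefficients in the interior. The drift of a reflected Ornstein--Uhlenbeck process is estimated from a continuous record in \cite{Bo} and from a discrete one in \cite{Hu}. Han and Zhang \cite{HZ} treat a scalar equation with nonlinear drift $\theta f$, and suggest inference for other reflected diffusions as further work. Nonparametric results are obtained in \cite{GHR,Wang} on an interval and in \cite{CFMP} for normal reflection in a domain. In dimension one there is no direction to estimate, and the likelihood in \cite{HZ} is obtained by subtracting the regulators and applying Girsanov's theorem. That method does not reach $R$, because changing $R$ adds a singular drift.

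The closest likelihood results concern fully observed scalar skew Brownian motion, whose skewness is estimated at the rate $n^{1/4}$ \cite{LMT,LM}. They build on Jacod's approximation of local time \cite{Jacod}. Local asymptotic mixed normality (LAMN) is proved by Malliavin calculus for elliptic diffusions in \cite{Gobet} and for integrated diffusions in \cite{GG}. The classical theory for hidden Markov models relies on ergodicity and mixing \cite{BR}. We know of no likelihood theory for $R$, even under full observation. The transition density in an orthant is not explicit, and the process may hit corners. Under partial observation, the relevant hidden chain is null recurrent, and only about $\sqrt n$ of the $n$ increments, at unknown positions, feel the boundary.

Under the conditions of Section \ref{sec2}, we prove LAMN for $R$ and determine the null space of the information. Hiding a reflected coordinate leaves the rate $n^{1/4}$ unchanged for $AR_j$, with exactly two exceptions: $AR_j=0$ and $AR_j=2A\Sigma e_j$. The second is the situation of Pitman's theorem and of the Brownian version of Burke's theorem \cite{Pitman,HW,OY}.

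The proofs use no estimates of the transition density in the orthant and no filter stability. Corners are handled by a coupling by change of measure, an idea from \cite{ATW}. The information is constructed by subadditivity, and its positivity comes from a hierarchy of tests. Our use of quadratic statistics and of runs to find a hidden zero set is inspired by work on random coin tossing \cite{HK,LPP} and on marginal pinning models \cite{GLT,BL}.

Section \ref{sec2} gives the assumptions and defines the information. Section \ref{sec3} states the results, and Section \ref{sec4} proves them. Section \ref{sec5} contains examples, and Section \ref{sec6} lists what remains open.

\section{Preliminaries}\label{sec2}
The letters $c,C$ denote positive constants that may change from line to line. We write $|L|=\sum_jL^j$, $B=AW$ and $T_j=\{v\in\R^d:v^j=0\}$. A time interval is \emph{touched} if the process meets the boundary during it. For $j\le p$ put
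\begin{equation*}
\alpha_j=AR_j,\qquad \rho_j=A\Sigma e_j,\qquad \alpha_j^*=2\rho_j-\alpha_j .
\end{equation*}
Face $j$ is \emph{visible} if $\alpha_j\ne0$ and $\alpha_j^*\ne0$. It is always visible when $X^j$ is a linear function of $Y$, since that function maps both vectors to $1$.

We use the following conditions.
\begin{enumerate}[i.]
\item\label{c1} The function $f:D\to\R^d$ is globally Lipschitz.
\item\label{c2} The matrix $(|R_{ij}|\one_{i\ne j})_{i,j\le p}$ has spectral radius less than $1$.
\item\label{c3} The pairs $(\alpha_j,\rho_j)$ of the visible faces are distinct.
\end{enumerate}
Conditions \ref{c1} and \ref{c2} give a unique strong solution \cite{HR,DI}. Condition \ref{c3} is automatic if $A=I$ or $p=1$.

Call a sequence of laws on $\R^d$ \emph{regular} if, for every $\eta>0$ and all large $n$, the $n$th law is the sum of a measure of mass at most $\eta$ and a measure whose density and support are bounded uniformly in $n$.

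\begin{lem}\label{basic}
Let $\theta=0$ and assume condition \ref{c2}.
\begin{enumerate}[a.]
\item In the uniform norm, $(X,L)$ is Lipschitz in $x+W$ and continuous in $R$. On any interval, the oscillations of $X$ and $L$ are at most $C$ times that of $W$. The constants are locally uniform in $R$.
\item Almost surely, $\int\one\{X^i_t=0\}\dd L^j_t=0$ for distinct $i,j\le p$.
\item For $t>0$, $X_t$ is almost surely interior and has a density. If $t_n\to t$, the laws of $X_{t_n}$ are regular.
\end{enumerate}
\end{lem}

The information of face $j$ is defined in the driftless \emph{half-space model}
\begin{equation*}
X=X_0+W+rL,\qquad \xi:=X^j\ge0,\qquad r=R_j .
\end{equation*}
Within this model we drop the index $j$ from $L,\alpha,\alpha^*,\rho$. The process $\xi$ is a reflected Brownian motion. The process $W^\perp=W-\Sigma e_jW^j$ is independent of $\xi$, and is a Brownian motion in $T_j$ with nondegenerate covariance $\Sigma_j$. We have
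\begin{equation}\label{split}
X=X_0+\Sigma e_j(\xi-\xi_0)+(r-\Sigma e_j)L+W^\perp .
\end{equation}
For a functional $H$ of $\xi_0$ and $W$, write
\begin{equation*}
\av{H}=2\int_0^\infty\E_zH\,\dd z,
\end{equation*}
where $\E_z$ is expectation given $\xi_0=z$. Lebesgue measure is invariant and reversible for $\xi$.

Take steps of length one and put $\ell_i=L_i-L_{i-1}$. If the path of $\xi$ and the values $X_0,\dots,X_m$ are observed, then by (\ref{split}) the likelihood ratio of $r+v$ against $r$, for $v\in T_j$, is
\begin{equation}\label{complete}
\exp\Big(v^\top U_m-\tfrac12v^\top\Sigma_j^{-1}v\sum_{i\le m}\ell_i^2\Big),\qquad
U_m=\sum_{i\le m}\ell_i\Sigma_j^{-1}(W^\perp_i-W^\perp_{i-1}).
\end{equation}
The score and the integrated information of a block of $m$ observations with revealed endpoints are
\begin{equation*}
S_m=\E[U_m\mid X_0,Y_1,\dots,Y_{m-1},X_m],\qquad \J_m=\av{S_mS_m^\top}.
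\end{equation*}
By translation invariance along $T_j$, $S_m$ is a functional of $\xi_0$ and $W$.

\begin{lem}\label{info}
The limit $\I_j=\lim_{m\to\infty}\J_m/m$ exists and is a finite nonnegative definite form on $T_j$.
\end{lem}

\section{Main Results}\label{sec3}
\subsection{Local asymptotic mixed normality}
Let $P^n_R$ be the law of the sample, with $\theta$ and $f$ fixed. Stable convergence is with respect to the $\sigma$-field of $X$, and $\zeta_1,\dots,\zeta_p$ are independent standard normal vectors in $T_1,\dots,T_p$, independent of $X$.

\begin{thm}\label{lamn}
Under conditions \ref{c1}--\ref{c3}, there are $T_j$-valued functions $\Delta_{n,j}$ of the sample, depending on $R$ but not on $\theta$ or $f$, with the following properties under $P^n_R$. If $V_n\to V$ are $d\times p$ matrices with $j$th columns in $T_j$, then
\begin{equation*}
\log\frac{\dd P^n_{R+n^{-1/4}V_n}}{\dd P^n_R}
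=\sum_{j=1}^p\Big(V_j^\top\Delta_{n,j}-\frac12L^j_1\,V_j^\top\I_jV_j\Big)+o_P(1).
\end{equation*}
The vector $(\Delta_{n,j})_{j\le p}$ converges stably to $((L_1^j\I_j)^{1/2}\zeta_j)_{j\le p}$. Each $L^j_1\I_j$ is a limit in probability of functions of the sample.
\end{thm}

In particular, the alternatives $R+n^{-1/4}V$ are contiguous, so no entry of $R$ can be estimated locally uniformly at a rate faster than $n^{1/4}$.

\subsection{Degeneracy of the information}
\begin{thm}\label{kernel}
If face $j$ is not visible, then $\I_j=0$. If it is visible, then for $v\in T_j$,
\begin{equation*}
v^\top\I_jv=0\quad\Longleftrightarrow\quad Av=0 .
\end{equation*}
\end{thm}

\subsection{Rate-optimal and efficient estimators}
\begin{thm}\label{est}
Assume conditions \ref{c1} and \ref{c2}. Suppose that all faces are visible and that $\rho_1,\dots,\rho_p$ are distinct.
\begin{enumerate}[a.]
\item There are estimators such that $\tilde\alpha_{n,j}-\alpha_j=O_P(n^{-1/4})$ on the event $\{L^j_1>0\}$.
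\item If moreover $A=I$ or $p=1$, there are estimators such that, on the event $\{\min_jL^j_1>0\}$,
\begin{equation*}
n^{1/4}(\hat\alpha_{n,j}-\alpha_j)=A(L_1^j\I_j)^+\Delta_{n,j}+o_P(1),
\end{equation*}
where $+$ denotes the Moore--Penrose inverse. The stable limit on this event is centered mixed normal with covariance $A\I_j^+A^\top/L_1^j$.
\end{enumerate}
None of these estimators uses $R$, $\theta$ or $f$.
\end{thm}

The expansion in part b is the usual criterion of efficiency in LAMN experiments \cite{Jeg,LY}. When $A=I$, the two extra hypotheses of Theorem \ref{est} always hold and $\alpha_j=R_j$, so the whole reflection matrix is estimated efficiently.

\section{Proofs of the Main Results}\label{sec4}
We take $\theta=0$ unless stated otherwise, and begin with the two lemmas of Section \ref{sec2}.

\prf{Lemma \ref{basic}} The regulators solve
\[
L^j_t=\sup_{s\le t}\Big(-x^j-W^j_s-\sum_{i\ne j}R_{ji}L_s^i\Big)^+ .
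\]
By condition \ref{c2}, the right side is a contraction in a weighted uniform norm, uniformly for nearby matrices. This gives part a. The oscillation bound follows by restarting at the left end of the interval and comparing with a constant input. Part b is the boundary property of Reiman and Williams \cite{RW}, applied to the first $p$ coordinates.

For the input $x+t(1,\dots,1)$ the regulators vanish. By part a and scaling, for all $h>0$ and all starting points in $D$,
\begin{equation}\label{free}
\PP([h/2,h]\text{ is untouched})\ge c .
\end{equation}
Hence $\PP(X_t\in\operatorname{int}D\mid\mathcal F_s)\ge c$ for $s<t$. Letting $s\uparrow t$ shows that $X_t$ is almost surely interior. So $[t-\eta,t+\eta]$ is untouched with probability tending to one as $\eta\downarrow0$. On that event $X_{t_n}=X_{t-\eta}+W_{t_n}-W_{t-\eta}$ for large $n$, and the right side has a uniformly bounded density. This proves part c.\done

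\prf{Lemma \ref{info}} First, $\J_m\le\av{U_mU_m^\top}=m\av{L_1^2}\Sigma_j^{-1}$ is finite. Split $m$ steps into consecutive blocks of lengths $m_1,\dots,m_s$, with scores $S^{(1)},\dots,S^{(s)}$. Reveal $X$ at the ends of all these blocks. By the Markov property, the conditional expectation of $U_m$ becomes $\sum_iS^{(i)}$, a sum of martingale differences. Its projection on the original data is $S_m$. Invariance of Lebesgue measure gives
\begin{equation}\label{sub}
\Big\langle\Big(\sum_iS^{(i)}-S_m\Big)\Big(\sum_iS^{(i)}-S_m\Big)^\top\Big\rangle=\sum_i\J_{m_i}-\J_m .
\end{equation}
Thus $v^\top\J_mv$ is subadditive for every $v$, and Fekete's lemma applies.\done

The theorems need five more lemmas. The first will control the corners. Let $P_h^R(z,\cdot)$ be the transition law of $X$.

\begin{lem}\label{entropy}
For $R,R'$ in a small neighborhood of a matrix satisfying condition \ref{c2}, and for all $h>0$ and $z\in D$, the relative entropy satisfies
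\[
\mathrm{KL}\big(P^R_h(z,\cdot)\,\|\,P^{R'}_h(z,\cdot)\big)\le C|R-R'|^2\,\PP^R_z([0,h]\text{ is touched}).
\]
\end{lem}

\prf{Lemma \ref{entropy}} By scaling, take $h=1$. Choose weights $w_i>0$ such that $\sum_{i\ne j}w_i|R'_{ij}|\le w_j$ for $j\le p$, throughout the neighborhood. This is possible by condition \ref{c2}, with small weights for $i>p$. Put $\|y\|_w=\sum_iw_i|y^i|$.

Let $X$ have matrix $R$. On $[0,1)$, solve the reflected equation
\[
\dd X'=\dd W+u\,\dd t+R'\dd L',\qquad u_t=\frac{X_t-X_t'}{1-t},\qquad X_0'=z .
\]
With $K=L-L'$, the difference $\delta=X-X'$ is continuous, has finite variation, and satisfies $\dd\delta=R'\dd K+(R-R')\dd L-u\,\dd t$.

We have $\dd|\delta^i|=s_i\dd\delta^i$ with $s_i=\operatorname{sgn}\delta^i$. On $\{\delta^i=0\}$ the value $s_i\in[-1,1]$ is arbitrary, because $\dd\delta^i$ does not charge this set. Since $\delta^j\dd K^j\le0$, we can arrange that $s_j\dd K^j=-|\dd K^j|$ for $j\le p$. Then $\sum_iw_is_i(R'\dd K)^i\le0$, and therefore
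\[
\dd\|\delta\|_w\le C|R-R'|\,\dd|L|-\frac{\|\delta\|_w}{1-t}\dd t,\qquad
\|u_t\|_w\le C|R-R'|\int_0^t\frac{\dd|L|_s}{1-s}.
\]
Let $t_i=1-2^{-i}$ and $a_i=2^{i/2}(|L|_{t_{i+1}}-|L|_{t_i})$. By Young's convolution inequality,
\[
\int_0^1|u|^2\dd t\le C|R-R'|^2\sum_m\Big(\sum_{i\le m}2^{-(m-i)/2}a_i\Big)^2\le C|R-R'|^2\sum_ia_i^2 .
\]
Let $N$ be the number of intervals $[t_i,t_{i+1}]$ touched by $X$. The strong Markov property and Lemma \ref{basic}a give $\E\sum_ia_i^2\le C\E N$. After a touched interval with index $i$, (\ref{free}) shows that with conditional probability at least $c$ no index beyond $i+1$ is touched. Hence $\E N\le C\PP(N\ge1)$.

In particular $u$ is almost surely bounded, so $X'$ extends to time $1$ and $X_1'=X_1$. By Girsanov's theorem, the law of $W+\int u\,\dd t$ has entropy at most $C\E\int|u|^2\dd t$ relative to that of $W$. The solution map for $R'$, evaluated at time $1$, sends these two laws to $P^R_1(z,\cdot)$ and $P^{R'}_1(z,\cdot)$.\done

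The next four lemmas concern the half-space model. The first is an $L^2$ form of the estimates in \cite{Jacod}. Let $H$ be a functional of $\xi_0$ and $W|_{[0,1]}$, let $H^{(i)}$ be its shift to $[i,i+1]$, and put
\[
\|H\|=\sup_z(1+z)^4(\E_z|H|^2)^{1/2}.
\]
If $H$ vanishes when $[0,1]$ is untouched, then $\|H\|\le C\sup_z(\E_z|H|^4)^{1/4}$.

\begin{lem}\label{block}
For all $N\ge1$ and $z\ge0$,
\[
\E_z\Big|\sum_{i<N}H^{(i)}-\av{H}L_N\Big|^2\le C\|H\|^2\sqrt N .
\]
\end{lem}

\prf{Lemma \ref{block}} We have $L_1=(-\min_{[0,1]}W^j-\xi_0)^+$. The joint law of Brownian motion and its minimum gives
\begin{equation}\label{values}
\begin{gathered}
\av{L_1}=1,\qquad \av{\one_{L_1>0}}=\sqrt{8/\pi},\qquad \av{W^j_1\one_{L_1>0}}=-1,\\
\av{L_1^2}=-\av{W^j_1L_1}=\kappa:=\tfrac43\sqrt{2/\pi}.
\end{gathered}
\end{equation}
Replacing $H$ by $H-\av{H}L_1$, we may assume that $\chi(z)=\E_zH$ has integral zero. The transition density of $\xi$ is $q_m(z,y)=\varphi_m(z-y)+\varphi_m(z+y)$, where $\varphi_m$ is the $\mathcal N(0,m)$ density. It is even in $y$, so $|q_m(z,y)-q_m(z,0)|\le Cy^2m^{-3/2}$. Hence
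\[
\sup_z|\E_z\chi(\xi_m)|\le C\|H\|(1+m)^{-3/2}.
\]
Since $q_m\le Cm^{-1/2}$, we also have $\E|H^{(i)}|^a\le C\|H\|^a(1+i)^{-1/2}$ for $a=1,2$. By the Markov property, the mean product of $H^{(i)}$ and $H^{(i+m+1)}$ is at most $C\|H\|^2(1+i)^{-1/2}(1+m)^{-3/2}$ in absolute value. Summing proves the lemma.\done

From now on the half-space model is sampled at the times $i/n$ in $[0,1]$. Functionals of a block are evaluated after Brownian rescaling, which does not change $r$. We use two bounds that are uniform in the starting point. The interval $[1-h,1]$ is touched with probability at most $C\sqrt h$. The increment of $L$ over an interval of length $h$ lies in $(0,\eta]$ with probability at most $\eta/\sqrt h$.

\begin{lem}\label{ident}
There are functions $\bar L_n,\bar\alpha_n,\bar\rho_n$ of the observed increments, the same for all faces and directions, such that the following holds outside an event of probability $C(\log n)^{-c}$. If the face is not visible or $L_1=0$, then $\bar L_n=0$. Otherwise $\bar L_n>0$ and
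\[
|\bar L_n-L_1|+|\bar\alpha_n-\alpha|+|\bar\rho_n-\rho|\le C(\log n)^{-c}.
\]
The constants are uniform in the starting point, and on compact sets of visible values of $\alpha$.
\end{lem}

\prf{Lemma \ref{ident}} Let $m=\lfloor\frac12\log_2n\rfloor$ and $h_q=2^q/n$, and let $\delta_i^qY$ be the $i$th increment of $Y$ on the grid of mesh $h_q$. Put
\[
Q(t)=\frac1m\sum_{q<m}h_q^{-1/2}\sum_{i\le t/h_q}\big(\delta_i^qY(\delta_i^qY)^\top-h_qA\Sigma A^\top\big).
\]
Substitute $Y=Y_0+B+\alpha L$. The terms involving only $B$ are centered, and their sums at scales $q$ and $q'$ have covariance $O(2^{-|q-q'|/2})$. Their average is thus $O(m^{-1/2})$ in $L^2$. To the other terms apply Lemma \ref{block}, using (\ref{values}) and $\E[B_1\mid W^j]=\rho W_1^j$. For $t\le1$ we get $\E|Q(t)-\Theta L_t|^2\le C/m$, where
\begin{equation}\label{theta}
\Theta=\kappa(\alpha\alpha^\top-\rho\alpha^\top-\alpha\rho^\top)=-\frac\kappa2(\alpha\alpha^{*\top}+\alpha^*\alpha^\top).
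\end{equation}
This matrix is nonzero exactly when the face is visible.

Let $N=\lfloor m^{1/10}\rfloor$. Divide $[0,1]$ into $2N$ intervals with equal numbers of steps, discarding fewer than $2N$ final steps. Mark an interval if the increment of $Q$ on it has norm greater than $m^{-1/4}$. Outside an event of probability $CN(m^{-1/2}+m^{-1/4}\sqrt N)\le Cm^{-1/10}$, nothing is marked if $\Theta=0$, and exactly the touched intervals are marked if $\Theta\ne0$.

Pair the intervals into $N$ blocks and consider the block functionals
\[
\one_{L_1>0},\qquad (Y_1-Y_0)\one_{L_1>0},\qquad (Y_1-Y_{1/2})\one_{L_{1/2}>0}.
\]
Their brackets are $\sqrt{8/\pi}$, $\alpha-\rho$ and $c'\alpha$, for a universal $c'>0$. Replace the indicators by the marks, sum over the blocks and divide by $\sqrt N$. In the visible case, Lemma \ref{block} shows that we obtain $\sqrt{8/\pi}L_1$, $(\alpha-\rho)L_1$ and $c'\alpha L_1$ within $N^{-1/8}$, outside a further event of probability $CN^{-1/4}$. Define $\bar L_n$ from the first statistic and $\bar\alpha_n,\bar\rho_n$ from the ratios. Since $\PP(0<L_1\le N^{-1/16})\le N^{-1/16}$, the lemma follows.\done

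Divide the $n$ steps into blocks of $M$ steps, the last one possibly shorter, and reveal $X$ at their ends in addition to the sample. Let $Z_{n,M}(v)$ be the resulting likelihood ratio of $r+n^{-1/4}v$ against $r$. Let $\Sc_{n,M}$ be $n^{-1/4}$ times the sum of the block scores. The next lemma shows that the revealed values can be forgotten as $M\to\infty$.

\begin{lem}\label{score}
\begin{enumerate}[a.]
\item For fixed $M$, $\Sc_{n,M}$ converges stably to $(L_1\J_M/M)^{1/2}\zeta_j$. For bounded $v_n$,
\[
\log Z_{n,M}(v_n)=v_n^\top\Sc_{n,M}-\tfrac12L_1v_n^\top(\J_M/M)v_n+o_P(1).
\]
\item There are functions $F_n$ of $(Y_{i/n})_{i\le n}$ such that, for every regular sequence of initial laws and every $\eta>0$,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\PP(|\Sc_{n,M}-F_n|>\eta)=0 .
\]
\item If the face is not visible, then $\I_j=0$.
\end{enumerate}
\end{lem}

\prf{Lemma \ref{score}} a. Every moment of $S_M$ is bounded by that of $U_M$, and so is $O(e^{-cz^2})$ under $\PP_z$. The block scores are martingale differences. By Lemma \ref{block}, both the predictable and the optional quadratic variation of the normalized partial sums converge to $L_t\J_M/M$. The sum of their fourth moments is $O(n^{-1/2})$. Their predictable covariation with $W$ is $O(n^{-1/4})$ in $L^1$. In a Brownian filtration these are the hypotheses of the stable martingale limit theorem \cite[Theorem 2.2.15]{JP}, which gives the first claim.

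By (\ref{complete}), for small $v$ the likelihood ratio of one block is $1+v^\top S_M$ plus a centered remainder with second moment at most $C|v|^4e^{-cz^2}$. For $v=n^{-1/4}v_n$, the sum of the remainders and the sum of their squares tend to zero in probability. So does the largest normalized block score. Expanding the logarithm to second order gives the second claim.

b. A bounded density for $\xi_0$ becomes a density $O(n^{-1/2})$ when the steps are rescaled to length one. On the corresponding part of the initial law, (\ref{sub}) gives
\[
\limsup_n\E|\Sc_{n,M}-\Sc_{n,n}|^2\le C\operatorname{tr}(\J_M/M-\I_j),
\]
which tends to zero with $1/M$. Write $\Sc_{n,n}=\Phi_n(X_0,Y,X_1)$, where $Y$ enters through its sample. It remains to remove the two endpoints. It suffices to do this for one initial law $\nu$ with a positive continuous density on the closed half-space.

Fix $a,a'\in\ker A$ and $0<\tau<1/2$. Put $\phi(t)=(1-t/\tau)^+$ and
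\[
X^\tau_t=X_t+a\phi(t)+a'\phi(1-t).
\]
Let $E_\tau$ be the event that $X$ and $X^\tau$ both stay in the open half-space on $[0,\tau]\cup[1-\tau,1]$. On $E_\tau$, the path $X^\tau$ is the solution for a translated initial point and a Cameron--Martin shift of $W$. Its law on $E_\tau$ is therefore absolutely continuous with respect to that of $X$. Consequently, the approximation of $\Sc_{n,n}$ by $\Sc_{n,M}$ holds for $X^\tau$ on $E_\tau$ too.

The blocks inside $[\tau,1-\tau]$ contribute equally to $\Sc_{n,M}$ for the two paths. The other blocks contribute $o_P(1)$ on $E_\tau$, by the moment bound in part a and absolute continuity. Since $AX^\tau=Y$, we conclude that
\begin{equation}\label{shift}
\Phi_n(X_0+a,Y,X_1+a')-\Phi_n(X_0,Y,X_1)\to0
\end{equation}
in probability on $E_\tau$. The union of these events over rational $\tau$ is almost surely the event that $X_0+a$ and $X_1+a'$ are interior.

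Using independent randomness, draw $X_0'$ and $X_1'$ with densities depending only on $(Y_0,Y_1)$ from the sets $\{z:z^j>0,\,Az=Y_0\}$ and $\{z:z^j>0,\,Az=Y_1\}$. Given $X$, the pair $(X_0'-X_0,X_1'-X_1)$ has a density on $(\ker A)^2$. Integrating (\ref{shift}) gives $\Phi_n(X_0',Y,X_1')-\Sc_{n,n}\to0$ in probability. By Fubini's theorem we can fix the extra randomness for each $n$ and keep this convergence. This defines $F_n$.

c. Use the initial law $\nu$. By parts a and b, $F_n$ converges stably to $(L_1\I_j)^{1/2}\zeta_j$. In particular $F_n\to0$ in probability on $\{L_1=0\}$.

As the face is not visible, $\xi$ is not a linear function of $Y$. Given $Y_0$ and $W$, the variable $\xi_0$ is then unbounded, so $L_1=0$ has positive conditional probability. Hence the law of $Y$ on $\{L_1=0\}$ is equivalent to the measure $\mathbb W$ of the Brownian motion $B$ started from Lebesgue measure on $\R^k$.

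We claim that the whole law of $Y$ is absolutely continuous with respect to $\mathbb W$. This is clear if $\alpha=0$. Suppose that $\alpha^*=0$, and start $X$ from Lebesgue measure on the half-space. By (\ref{split}) and the reversibility of $\xi$, the reversed path is the half-space process with direction $2\Sigma e_j-r$, again started from Lebesgue measure. The image of this direction under $A$ is $\alpha^*=0$. Since $\mathbb W$ is invariant under reversal, the claim follows.

Thus $F_n\to0$ in probability on the whole space, which forces $\I_j=0$.\done

The last lemma improves the logarithmic accuracy of Lemma \ref{ident} to the rate $n^{1/4}$.

\begin{lem}\label{multi}
Let $\mathcal U$ be a closed ball of visible values of $\alpha$ in the affine space $A(e_j+T_j)$. There are estimators $\tilde\alpha_n$ such that, for every $\eta>0$,
\[
\lim_{s\to\infty}\limsup_{n\to\infty}\sup_{\alpha\in\mathcal U,\,z\ge0}\PP_z^\alpha\big(n^{1/4}|\tilde\alpha_n-\alpha|>s,\ L_1>\eta\big)=0 .
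\]
\end{lem}

\prf{Lemma \ref{multi}} All bounds below are uniform in $\alpha\in\mathcal U$ and in the starting point.

\emph{Step 1: a test with very few false alarms.} Fix $m$ so large that the exceptional probability in Lemma \ref{ident}, for $m$ steps, is at most $5^{-10000}$. Group the steps into \emph{units} of $m$ steps, and call a unit positive if its statistic $\bar L_m$ is positive. Letting $\xi_0\to\infty$ shows that the increments of $B$ give a positive unit with probability at most $5^{-10000}$. In the scale where units have length one, a unit starting with $\xi\le1$ is positive and ends with $\xi\le1$ with probability at least $1/5$. Indeed, $\PP(|W^j_1|\ge1)\PP(|W^j_1|\le1)>0.21$.

A block of $N$ units \emph{passes} if it contains $q=\lceil\frac1{100}\log_5N\rceil$ consecutive positive units. Otherwise it \emph{fails}. Let $K$ be its number of touched units. For large $N$ and all $s>0$,
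\begin{equation}\label{test}
\PP(\text{the increments of }B\text{ pass})\le N^{-99},\qquad
\PP(K>s,\ \text{fail})\le2e^{-sN^{-1/50}}.
\end{equation}
The first inequality is a union bound. For the second, start a trial at a visit of $\xi$ to $0$. It succeeds if the next $q$ units are positive. Start the following trial at the first visit after those units. The unit containing the visit ends with $\xi\le1$ with probability at least $1/2$, so each trial succeeds with conditional probability at least $5^{-q}/2$. The block contains at least $K/(q+1)-1$ complete trials, which gives the inequality.

\emph{Step 2: a hierarchical statistic.} Let $N_0$ be a large integer, to be fixed in Step 3, and put $N_{l+1}=N_l^{10}$. Form nested blocks, those of level $l$ having $N_l$ units. For a block of level $0$, let $g\in\R^{1+k}$ consist of the number $1$ and the increment of $Y$ over the rescaled block. Define
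\[
G_0=g\,\one\{\text{pass},\ |g|\le N_0\},\qquad G_l=\one\{\text{pass}\}\sum G_{l-1}.
\]
Here and in the next display, the sum is over the sub-blocks of level $l-1$. Thus $|G_l|\le N_l$. For the analysis put
\[
H_0=G_0\one\{\text{touched}\},\qquad H_l=G_l\one\{\text{touched}\}-\sum G_{l-1}\one\{\text{touched}\}.
\]
These functionals vanish on untouched blocks. Let $l\ge1$. If the block fails, then $|H_l|\le N_{l-1}K$. If it passes, $|H_l|$ is at most $N_{l-1}$ times the number of untouched sub-blocks that pass. By (\ref{test}), this number has $L^4$ norm at most $N_lN_{l-1}^{-99/4}\le1$, and $K\one\{\text{fail}\}$ has $L^4$ norm at most $CN_l^{1/50}$. As $|H_0|\le|g|$, we obtain for all $l\ge0$
\begin{equation}\label{Hl}
\sup_z(\E_z|H_l|^4)^{1/4}\le CN_l^{1/8},
\end{equation}
with $C$ independent of $N_0$.

Let $l_n$ be the largest level with $N_{l_n}\le\sqrt n$, so that $N_{l_n}>n^{1/20}$. Let $\Gamma_n$ be $(N_0m/n)^{1/2}$ times the sum of $G_{l_n}$ over the complete blocks of that level in $[0,1]$. With probability tending to one, no untouched block of that level passes, and the leftover interval is untouched. On this event the sum telescopes into the sum of all $H_l$ with $l\le l_n$. Apply Lemma \ref{block} at each level. By (\ref{Hl}), level $l$ contributes an $L^2$ error $O(n^{-1/4}N_l^{-1/8})$ to $\Gamma_n$. These errors are summable, so
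\begin{equation}\label{Gamma}
\Gamma_n=\lambda_n(\alpha)L_1+O_P(n^{-1/4}),\qquad
\lambda_n(\alpha)=\sum_{l\le l_n}(N_0/N_l)^{1/2}\av{H_l}.
\end{equation}

\emph{Step 3: dependence on $\alpha$.} We show that, uniformly in large $n$,
\begin{equation}\label{C1}
\lambda_n(\alpha)\longrightarrow(\sqrt{8/\pi},\ \alpha-\rho)\quad\text{in }C^1(\mathcal U)\text{ as }N_0\to\infty .
\end{equation}
Each $H_l$ is a fixed function of the path of $\xi$ and the sampled increments. By (\ref{complete}), the derivative of $\av{H_l}$ in the direction $Av$ is $\av{H_l\,v^\top U}$, where $U=U_{mN_l}$. Given $\xi$, the vector $U$ is Gaussian with variance at most $C\max_i\ell_i\sum_i\ell_i$. Hence each of its $L^a$ norms is $O(N_l^{3/10})$. By (\ref{Hl}), the levels $l\ge1$ contribute at most
\[
CN_0^{1/2}\sum_{l\ge1}N_l^{-1/2+1/8+3/10}\le CN_0^{-1/4}
\]
to $\lambda_n$ and to its derivative.

By (\ref{values}), $\av{g\one\{\text{touched}\}}$ is the limit in (\ref{C1}). The functional $H_0$ differs from $g\one\{\text{touched}\}$ only on the event $E$ that the block is touched and either fails or has $|g|>N_0$. On touched blocks, each of the following has bracket smaller than any power of $1/N_0$: the event $|g|>N_0$; failure with $K>N_0^{1/40}$; and an increment of $L$ greater than $N_0^{1/40}$ in some unit, in the scale of units. On the rest of $E$, the regulator of the rescaled block lies in $(0,N_0^{-9/20}]$. Since $\av{\one\{0<L_1\le\eta\}}\le2\eta$, we get $\av{\one_E}\le CN_0^{-9/20}$. By H\"older's inequality,
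\[
\av{|g|(1+|U|)\one_E}\le CN_0^{3/10}\av{\one_E}^{3/4}\le CN_0^{-3/80}.
\]
This proves (\ref{C1}).

For $y=(y^0,y')\in\R^{1+k}$ put $\pi(y)=y'/y^0$. Fix $N_0$ so large that the first coordinate of $\lambda_n$ is at least $1$ and
\[
|\pi(\lambda_n(\alpha))-\pi(\lambda_n(\alpha'))|\ge\tfrac12|\alpha-\alpha'|\quad\text{on }\mathcal U.
\]
Let $\tilde\alpha_n$ minimize $|\pi(\Gamma_n)-\pi(\lambda_n(\cdot))|$ over $\mathcal U$, with an arbitrary value if the first coordinate of $\Gamma_n$ vanishes. The conclusion follows from (\ref{Gamma}).\done

We now return to the process in $D$.

\prf{Theorem \ref{lamn}} Put $R_n=R+n^{-1/4}V_n$. Let $J$ be a power of $2$. A quantity is called \emph{negligible} if it tends to zero in probability when we let $n\to\infty$, then $M\to\infty$, then $J\to\infty$, taking upper limits.

\emph{Step 1: cells and corners.} Divide $[0,1]$ into cells with endpoints $\lfloor in/J\rfloor/n$, and put $\epsilon=J^{-1/3}$. Give a cell the label $j$ if, at its start, $X^j\le\epsilon$ and all other constrained coordinates exceed $2\epsilon$. Other cells are unlabelled; for large $J$ this includes the first. By Lemma \ref{basic}c, as $n\to\infty$ the labels almost surely settle to those of the limiting cells $[i/J,(i+1)/J]$.

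Let $\Omega_J$ be the event that $W$ oscillates by at most $c\epsilon$ on each subinterval of $[0,2]$ of length $4/J$. Here $c$ is so small that the solutions then oscillate by less than $\epsilon$. We have $\PP(\Omega_J)\to1$. On $\Omega_J$, the process follows the half-space model in every labelled cell. In a touched unlabelled cell, and in the next cell, two constrained coordinates stay below $3\epsilon$.

Let $\chi_J:D\to[0,1]$ be continuous, equal to $1$ when two constrained coordinates are at most $3\epsilon$, and equal to $0$ unless two are at most $4\epsilon$. From a point of face $j$ we have $|L|_h\ge c(W_h^j)^-$, so $\E|L|_h\ge c\sqrt h$. Let $N_h$ count the touched steps in unlabelled cells if $h=1/n$, and the touched unlabelled limiting cells if $h=1/J$. The strong Markov property gives
\begin{equation}\label{corner}
\sqrt h\,\E N_h\le C\,\E\int_0^2\chi_J(X)\,\dd|L|+C\,\PP(\Omega_J^c)^{1/2}.
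\end{equation}
By Lemma \ref{basic}a, the right side for $R_n$ converges to its value for $R$. By Lemma \ref{basic}b, that value tends to zero as $J\to\infty$. In particular, the mass of $\dd|L|$ in unlabelled cells is negligible.

The same argument bounds the expected number of all touched intervals of length $h$ by $Ch^{-1/2}$. Writing $L^j(I)$ for the increment over a limiting cell $I$, we deduce that
\begin{equation}\label{squares}
\E\sum_IL^j(I)^2\le CJ^{-1/2}.
\end{equation}

\emph{Step 2: an enlarged experiment.} Consider the process that uses $R_n$ in its labelled cells and $R$ in the others. By Lemma \ref{entropy} and the chain rule, the entropy of the fully sampled $R_n$-process relative to this sampled process is at most $C|V_n|^2n^{-1/2}\E^{R_n}N_{1/n}$. By (\ref{corner}) and Pinsker's inequality, their total variation distance is negligible.

Next replace the dynamics in cells labelled $j$ by the half-space model for face $j$. Freeze the process if it ends a cell outside $D$. Make the same replacement for the process with matrix $R$. Nothing changes on $\Omega_J$.

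For these two modified processes, reveal $X$ at all cell endpoints and at every $M$th step of the labelled cells, in addition to the sample. By the Markov property, their likelihood ratio $Z$ is the product of the half-space ratios of the labelled cells. Let $\Sc(I)$ be $n^{-1/4}$ times the sum of the block scores of a labelled cell $I$, and let $\Sc_j$ be the sum of $\Sc(I)$ over the cells labelled $j$. By Lemmas \ref{info} and \ref{score}a and Step 1,
\begin{equation}\label{enlarged}
\log Z-\sum_j\Big(V_j^\top\Sc_j-\tfrac12L_1^jV_j^\top\I_jV_j\Big)\quad\text{is negligible}.
\end{equation}
Up to $\Omega_J^c$, the block scores can be computed on the half-space processes restarted from $X$ at the beginning of each labelled cell. They then form a single martingale difference array. The proof of Lemma \ref{score}a gives joint stable convergence of the $\Sc(I)$ to conditionally independent centered normal vectors. On $\Omega_J$, the covariance for a cell labelled $j$ is $L^j(I)\J_M/M$, with $\J_M$ computed for face $j$.

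\emph{Step 3: removal of the hidden variables.} We show that $\Sc_j$ differs negligibly from a function of the sample. If face $j$ is not visible, then $\Sc_j$ is itself negligible, by Lemma \ref{score}c. Suppose that it is visible. By Lemmas \ref{basic}c and \ref{score}b, we may replace $\Sc_j$ by
\begin{equation}\label{labels}
\sum_I\one\{I\text{ has label }j\}\,F_{n,j,I},
\end{equation}
where $F_{n,j,I}$ is a function of the observations in $I$. Only the labels remain hidden.

Draw a second process $X'$ from the conditional law of $X$ given the path $Y|_{[0,1]}$, using an independent uniform variable. It has the same law as $X$ and the same observed path. Denote its regulators and other quantities with primes.

Work on $\Omega_J\cap\Omega_J'$. Take a limiting cell $I$ that has label $j$ for $X$, with $L^j(I)>0$. The statistics of Lemma \ref{ident} on $I$ converge to $(L^j(I),\alpha_j,\rho_j)$. If $I$ is labelled or untouched for $X'$, that lemma also applies to $X'$. Condition \ref{c3} then forces $I$ to have label $j$ for $X'$, with $L'^j(I)=L^j(I)$.

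It follows that every cell with $L^j(I)>0$ that is not labelled $j$ for both processes is counted in $N_{1/J}+N'_{1/J}$. By the Cauchy--Schwarz inequality, the total $L^j$-mass of these cells is at most
\begin{equation}\label{mass}
\Big((N_{1/J}+N'_{1/J})\sum_IL^j(I)^2\Big)^{1/2}.
\end{equation}
By (\ref{corner}) and (\ref{squares}), this tends to zero in probability as $J\to\infty$. The same holds with $X$ and $X'$ exchanged.

There are two consequences. First, $L^j_1=L'^j_1$ almost surely. Thus $L_1^j$ is a measurable function of the path of $Y$, and is the limit in probability of functions $\hat L^j_n$ of the sample.

Second, (\ref{labels}) changes negligibly if we use the labels of $X'$. Indeed, the stable convergence in Step 2 persists when an independent variable is adjoined. So the sum over cells labelled $j$ for $X$ alone is asymptotically centered mixed normal, and on $\Omega_J\cap\Omega_J'$ its covariance is at most (\ref{mass}) times $\I_j$. The cells labelled $j$ for $X'$ alone are treated by symmetry.

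For fixed $J$, the limiting labels of $X'$ are finitely many measurable functions of $Y$ and the uniform variable. With probability tending to one they equal functions of the sample and that variable. Fixing the variable by Fubini's theorem gives the required function of the sample.

\emph{Step 4: the likelihood ratio of the sample.} The preceding errors are uniform over bounded sets of $V$, since they vanish along every convergent sequence $V_n$. A diagonal choice of $J_n,M_n\to\infty$ therefore gives statistics $\Delta_{n,j}$ with the stated stable limit, for which all these errors tend to zero. Put
\[
\Xi_n=\exp\sum_j\Big(V_j^\top\Delta_{n,j}-\tfrac12\hat L^j_nV_j^\top\I_jV_j\Big),
\]
with $\hat L^j_n=0$ for faces that are not visible. By (\ref{enlarged}), $Z-\Xi_n\to0$ in probability. For each fixed $K>0$, the inequality $Z\ge Z\wedge K$ and Step 2 give
\begin{equation}\label{lower}
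P^n_{R_n}(E)\ge\E_R[(\Xi_n\wedge K)\one_E]-o(1),
\end{equation}
uniformly over events $E$ of the sample. The same holds for events that also involve $X$ at the cell endpoints for a fixed $J_0$, because those values were revealed.

We extend (\ref{lower}) to $\theta\ne0$. By condition \ref{c1} and Lemma \ref{basic}a, the drift is introduced by a Girsanov density $\mathcal E_R$. By Scheff\'e's lemma, $\mathcal E_{R_n}\to\mathcal E_R$ in $L^1$. In the driftless model $W=\int\one\{X\in\operatorname{int}D\}\dd X$, so $\mathcal E_R$ is a function of $X$. Approximate it in $L^1$ by a nonnegative bounded continuous function of $(X_{i/J_0})_{i\le J_0}$. For large $n$, the same function of the values of the $R_n$-process at the cell endpoints approximates $\mathcal E_{R_n}$. Weight the extended form of (\ref{lower}) by this function, and let the approximation error tend to zero with $K$ fixed. This proves (\ref{lower}) with drift.

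Stable convergence is preserved by this change of measure. Hence $\Xi_n$ converges in law to a positive variable of mean one. The measure $(\Xi_n\wedge K)P^n_R$ thus has mass tending to $1$ as $n\to\infty$ and then $K\to\infty$. By (\ref{lower}), its total variation distance from $P^n_{R_n}$ tends to zero in the same limits. Therefore $\dd P^n_{R_n}/\dd P^n_R-\Xi_n\to0$ in probability, and taking logarithms completes the proof.\done

\prf{Theorem \ref{kernel}} The first assertion is Lemma \ref{score}c. Suppose that the face is visible, and apply Theorem \ref{lamn} to its half-space model. If $Av=0$, the directions $r$ and $r+n^{-1/4}v$ give the same law of $Y$, so $v^\top\I_jv=0$.

Suppose that $Av\ne0$ and $v^\top\I_jv=0$. For every $t\in\R$, the laws of the sample under $r$ and $r+tn^{-1/4}v$ then merge in total variation. By Lemma \ref{multi}, there are $s,c>0$, independent of $t$, such that under $r$
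\[
\liminf_n\PP\big(|n^{1/4}(\tilde\alpha_n-\alpha)-tAv|\le s\big)\ge c .
\]
For widely spaced values of $t$ these events are disjoint. Taking more than $1/c$ of them gives a contradiction.\done

\prf{Theorem \ref{est}} The laws of $X$ on $[0,1]$ with and without drift are equivalent, so we may take $\theta=0$.

a. Say that a dyadic interval $I$ is \emph{pure for $j$} if $L^j(I)>0$ and the other regulators are constant on it. On such an interval $X$ coincides with the half-space process. By Lemma \ref{basic}b, a pure interval for $j$ exists almost surely on $\{L^j_1>0\}$. We find one from the data.

Apply Lemma \ref{ident} to the observations in each of the first $\lfloor\log\log n\rfloor$ dyadic subintervals of $I$, ordered by decreasing length. Say that face $i$ is detected in $I$ if, for one of them, $\bar L>0$ and $\bar\rho$ is closer to $\rho_i$ than to the other $\rho$'s. If $L^i(I)>0$, some fixed subinterval is pure for $i$, so $i$ is detected with probability tending to one. If at most one regulator moves on $I$, the probability of a false detection is $O((\log n)^{-c}\log\log n)$. Hence, for fixed $I$, the indicator that $j$ alone is detected converges in probability to the indicator that $I$ is pure for $j$.

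Enumerate the dyadic intervals and select the first in which $j$ alone is detected. On $\{L^j_1>0\}$, it is the first pure interval with probability tending to one, and Lemma \ref{ident} gives a consistent estimate $\bar\alpha$ on it. Project this estimate on $A(e_j+T_j)$.

Choose countably many balls as in Lemma \ref{multi} whose concentric open halves cover the visible values. Select the first ball whose half contains $\bar\alpha$, and apply its estimator on the selected interval. With probability tending to one, the ball belongs to a fixed finite list and contains $\alpha_j$. Lemma \ref{multi} proves part a.

b. We use Le Cam's one-step construction \cite[Section 6.3]{LY}. In both cases the driftless law of the sample depends on $R$ only through $(\alpha_j)_{j\le p}$, and it has a density. Choose affine coordinates for this parameter. Round the estimator of part a to the lattice of mesh $n^{-1/4}$, and call the result $\check\alpha_n$. Interpolate the driftless log-likelihood at
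\[
\check\alpha_n+n^{-1/4}u,\qquad u\in\{0,\ e_a,\ e_a+e_b\},
\]
by a quadratic polynomial. Let $\hat\alpha_n$ be its maximizer, when that exists and is unique.

On $\{\min_jL_1^j>0\}$, with arbitrarily high probability, $\check\alpha_n$ is one of a bounded number of deterministic points within $O(n^{-1/4})$ of the true value. Theorem \ref{lamn} therefore applies at all the interpolation points. In the local parameter, the interpolating polynomial equals the quadratic of that theorem, up to an additive constant and $o_P(1)$ errors in its coefficients. By Theorem \ref{kernel}, $A$ maps the range of $\I_j$ bijectively onto $AT_j$, and the quadratic is strictly concave on the product of these ranges. Its maximizer is $V_j=(L_1^j\I_j)^+\Delta_{n,j}$, which proves part b.\done

\section{Examples}\label{sec5}
\emph{a. One station of a network.} Let $A=e_i^\top$, so that $\alpha_j=R_{ij}$ and $\rho_j=\Sigma_{ij}$. Under conditions \ref{c1}--\ref{c3}, and on $\{L^j_1>0\}$, the samples of station $i$ carry information of order $\sqrt n$ on the off-diagonal entry $R_{ij}$ exactly when
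\[
R_{ij}\notin\{0,\ 2\Sigma_{ij}\}.
\]
At this scale they carry none on the other rows.

Consider two queues in tandem, with arrival variance $s_0^2$ and service variances $s_1^2,s_2^2$, and observe only the second queue. Put $\sigma_1^2=s_0^2+s_1^2$ and $\sigma_2^2=s_1^2+s_2^2$. After normalization, $R_{21}=-\sigma_1/\sigma_2$ and $\Sigma_{21}=-s_1^2/(\sigma_1\sigma_2)$. The first face is visible if and only if $s_0\ne s_1$. Equality is the case in which Burke's theorem makes the stationary output of the first queue a Brownian motion.

\emph{b. A regulator in independent noise.} Let $X^1$ solve the scalar equation of \cite{HZ} with one barrier at $0$, unit volatility and an interior starting point. Suppose that we observe only $Y=B+\alpha L$, with $B$ an independent standard Brownian motion. Then $p=1$ and $\rho=0$, so every $\alpha\ne0$ is visible. On $\{L_1>0\}$, Theorem \ref{est} estimates $\alpha$ efficiently at the rate $n^{1/4}$, without knowledge of $\theta f$ and without observing $X^1$ after time $0$.

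\emph{c. Full observation.} If $A=I$, then $\J_m=m\J_1$ and the information is explicit. Let $\beta=R_j-\Sigma e_j$, let $\varphi$ be the standard normal density, and let $\psi$ be the $\mathcal N(0,\Sigma_j)$ density on $T_j$. By (\ref{split}), the density of the new normal coordinate $y$ and the tangential increment $w$ is
\[
q_\beta(z;y,w)=\big(\varphi(z-y)-\varphi(z+y)\big)\psi(w)+2\int_0^\infty(z+y+\ell)\varphi(z+y+\ell)\psi(w-\beta\ell)\,\dd\ell .
\]
Therefore
\[
\I_j=2\int_0^\infty\!\!\int_0^\infty\!\!\int_{T_j}\frac{\nabla_\beta q_\beta\,\nabla_\beta q_\beta^\top}{q_\beta}\,\dd w\,\dd y\,\dd z .
\]

In this case there is also a simple rate-optimal estimator. Let $D_n$ be the sum of the increments of $X$ over the steps that start with $X^j\le n^{-1/2}$ and with all other constrained coordinates above $n^{-1/3}$. Then $D_n/D_n^j=R_j+O_P(n^{-1/4})$ on $\{L^j_1>0\}$.

To see this, take $\theta=0$. With probability tending to one, only $L^j$ moves on the selected steps, so $D_n$ equals $a_nR_j$ plus a sum of Brownian increments. Each selected step is touched with conditional probability at least $c$. Their expected number is thus $O(\sqrt n)$, and the Brownian sum is $O_P(n^{-1/4})$. Finally, apply Lemma \ref{block} to $L_1\one\{\xi_0\le1\}$ on an interval in which only face $j$ is touched. It shows that $a_n$ is bounded away from zero in probability on $\{L^j_1>0\}$.

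\section{Conclusion}\label{sec6}
Under conditions \ref{c1}--\ref{c3}, the reflection matrix of a sampled reflected SDE has the LAMN property at the rate $n^{1/4}$, for any linear observation. Corners and the drift do not enter the matrices $\I_j$. The observed direction $AR_j$ has nondegenerate information exactly when the push of face $j$ is seen both forward and backward in time.

Several questions remain open. We have not constructed efficient estimators for partially observed systems with several faces, nor rate-optimal estimators when some faces are not visible. We have not treated visible faces with equal characteristics, or the slower rates in the null directions of $\I_j$. The constants in Lemma \ref{multi} are far too large for practical use, and a computationally useful estimator for hidden faces is still needed.

\end{document}
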